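# A SHORT PROOF OF POSTERIOR CONSISTENCY IN REGRESSION UNDER GAUSSIAN PROCESS PRIORS

Claude

*Autonomous unpublished manuscript*

Choi and Schervish established almost sure posterior consistency for regression with a Gaussian process prior and normal or Laplace errors of unknown scale. We give an elementary proof based on two averages of the residuals. It needs no covering numbers and no maximal inequalities for Gaussian processes. One calculation treats both error laws, all values of the scale, and both fixed and random designs. It yields $L^1$ consistency in every case, so the known bound on the regression function that they required for random designs can be dropped. Their statements omit a support condition on the prior and an endpoint condition on the design, and are false without them. We supply both, and we identify exactly the covariance functions for which their results hold.

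*AMS 2000 subject classifications.* Primary 62G20, 62G08; secondary 60G15.

*Key words and phrases.* Almost sure consistency, block averages, Laplace errors, residuals, total variation.

## 1. Introduction

This paper gives a short proof of the regression theorems (Theorems 2–5) of Choi and Schervish (2004), a report that we call CS. Those theorems say that, under a smooth Gaussian process prior, the posterior concentrates almost surely at the true regression function and noise scale. The distance is $L^1$ for fixed designs. For random designs it is the Hellinger distance or the metric of convergence in probability, and it is $L^1$ if the prior is truncated to uniformly bounded functions. Our comments refer to the report, and not to the later article of Choi and Schervish (2007).

The proof in CS follows Schwartz (1965). It covers a sieve of differentiable functions by small balls and builds a test for each ball. Error probabilities are computed separately for the two noise laws and for three ranges of the scale. Further arguments, different for the two designs, relate distances at the design points to integrated distances. Ghosal and Roy (2006) use the same scheme for binary regression.

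Several other methods are available. Van der Vaart and van Zanten (2008, 2011) obtain contraction rates for normal errors from Gaussian concentration and entropy bounds, with the scale known or confined to a compact interval. Giné and Nickl (2011) replace entropy bounds by concentration inequalities for an estimator. Pati, Bhattacharya and Cheng (2015) use that idea to get $L^1$ rates for random designs with standard normal errors, applying the inequalities of Borell and Talagrand to a kernel estimator. Rosa (2025) gets $L^2$ rates for a Gaussian likelihood from conjugacy and a matrix Bernstein inequality. Chatterjee and Bhattacharya (2018) treat both error laws through a general theorem on misspecified models, under a tail condition on the prior for the scale. Choi and Ramamoorthi (2008, Example 7.3) explain why Walker's summability criterion, which avoids tests, is hard to check for Gaussian processes.

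Our proof divides the design into blocks of neighboring points. We consider the parameters whose regression function has moderate total variation and whose standardized residuals resemble noise in two respects: their block means are small on average, and their mean absolute value is about right. Chernoff's bound shows that the true parameter has these properties, and a change of measure shows that a draw from the posterior has them too. The triangle inequality then forces the two to be close.

Several ingredients are borrowed. The change of measure is Schwartz's. The use of a directly controlled statistic in place of a covering is the idea of Giné and Nickl (2011), and Pati, Bhattacharya and Cheng (2015) is the closest regression argument known to us. Block means are the regressogram of Tukey (1961), and confidence regions defined by local sums of residuals appear in Davies, Kovac and Meise (2009). Our contribution is a choice of region that reduces the whole problem, including the unknown scale and an arbitrary covariate distribution, to bounds for scalar sample means.

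Sections 2 and 3 introduce the model and the distances. Section 4 states the change of measure, and Section 5 states the main theorem. Section 6 examines the conditions on the prior, and Section 7 contains closing remarks. The proofs are in the Appendix.

## 2. The model

We observe
$$Y_i=\eta(x_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n,$$
with covariates $x_i\in[0,1]$. The errors are independent of each other and of the covariates, and have density $\phi(z)\propto\exp(-|z|^p/p)$. Here $p=2$ gives normal errors and $p=1$ gives Laplace errors. In both cases the law is symmetric, $|\varepsilon_1|^p$ has a finite moment generating function near zero, and
$$\mathrm E|\varepsilon_1|^p=1,\qquad b:=\mathrm E|\varepsilon_1|>3/4 .$$
Indeed, $b$ is $\sqrt{2/\pi}$ or $1$.

The parameter $\theta=(\eta,\sigma)\in C[0,1]\times(0,\infty)$ has prior $\Pi=\Pi_1\times\nu$. Its true value is $\theta_0=(\eta_0,\sigma_0)$, and $P_0$ is the corresponding law of the data. We write $Z_n$ for the data at sample size $n$.

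The standardized residuals of $\theta$ form the vector $e(\theta)$ with entries $e_i(\theta)=(Y_i-\eta(x_i))/\sigma$. When the data are generated by $\theta$, these entries are i.i.d. with density $\phi$. Whatever the data,
$$\eta(x_i)-\eta_0(x_i)=\sigma_0e_i(\theta_0)-\sigma e_i(\theta). \tag{1}$$

## 3. Distances between parameters

Let $Q$ be the distribution of the covariates if they are random, and Lebesgue measure if they are fixed. Write $\|h\|_1=\int|h|\,dQ$, and let $f_\theta(y|x)$ be the conditional density of the response. Besides the $L^1$ distance, CS use
$$d_Q(\eta,\eta_0)=\inf\{t>0:Q(|\eta-\eta_0|>t)<t\}$$
and the squared Hellinger distance
$$d_H(f_\theta,f_{\theta_0})=\iint\big(\sqrt{f_\theta}-\sqrt{f_{\theta_0}}\big)^2\,dy\,dQ(x).$$
The three kinds of neighborhood of $\theta_0$ are
$$\begin{aligned}
W_\epsilon&=\{\theta:\|\eta-\eta_0\|_1<\epsilon,\ |\sigma/\sigma_0-1|<\epsilon\},\\
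U_\epsilon&=\{\theta:d_Q(\eta,\eta_0)<\epsilon,\ |\sigma/\sigma_0-1|<\epsilon\},\\
H_\epsilon&=\{\theta:d_H(f_\theta,f_{\theta_0})<\epsilon\}.
\end{aligned}$$
By the following standard comparison, only the first needs attention.

**Lemma 1.** *For every $\epsilon>0$ there is an $\epsilon'>0$ such that $W_{\epsilon'}\subset U_\epsilon\cap H_\epsilon$.*

## 4. A consistency theorem for general observations

Call a sequence $a_n\ge0$ *exponentially small* if $a_n\le e^{-cn}$ for some $c>0$ and all large $n$.

In this section the $Z_n$ may be any observations on a common probability space, with jointly measurable densities $f_n(\cdot\,;\theta)$. Put
$$L_n(\theta)=\frac{f_n(Z_n;\theta)}{f_n(Z_n;\theta_0)},\qquad D_n=\int L_n\,d\Pi,$$
so that the posterior is $d\Pi(\theta|Z_n)=L_n(\theta)\,d\Pi(\theta)/D_n$.

**Theorem 1.** *Let $\psi_n(\theta,z)$ be measurable functions with values in $[0,1]$. Suppose that*

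*(C1) $\liminf_n n^{-1}\log D_n\ge0$ a.s. $[P_0]$, and*

*(C2) $\int\mathrm E_\theta\,\psi_n(\theta,Z_n)\,d\Pi(\theta)$ is exponentially small.*

*Then $\int\psi_n(\theta,Z_n)\,d\Pi(\theta|Z_n)$ is exponentially small a.s. $[P_0]$.*

This is Schwartz's argument, written so that it applies to sets of parameters that depend on the data. For related forms, see Barron's criterion (Choi and Ramamoorthi, 2008, Theorem 3.11) and Kleijn (2017). It implies the general Theorem 1 of CS, as we note in Section A.2.

## 5. Consistency in the regression model

The design satisfies one of the following two assumptions.

**Assumption RD.** The covariates are i.i.d. from an arbitrary distribution $Q$ on $[0,1]$.

**Assumption NRD.** The covariates $x_1\le\dots\le x_n$ are nonrandom and may depend on $n$. With $x_0=0$ and $x_{n+1}=1$, we have $x_{i+1}-x_i\le1/(K_1n)$ for $0\le i\le n$, where $K_1>0$ is a constant.

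CS leave the two end gaps out of their version of this assumption, but some condition on them is needed. If every $x_i$ were $0$, the data could not distinguish $\eta_0(x)=0$ from $\eta_0(x)=x$. When the design changes with $n$, we allow any dependence between the samples of different sizes.

The conditions on the prior are as follows.

**Assumption P.** $\Pi_1$ is the law of a Gaussian process whose mean $\mu$ is continuously differentiable and whose covariance $R$ is twice continuously differentiable on $[0,1]^2$. The point $\sigma_0$ lies in the support of $\nu$.

**Assumption S.** $\Pi_1(\|\eta-\eta_0\|_\infty<\gamma)>0$ for every $\gamma>0$.

Assumption P is weaker than its counterpart in CS, which asks for four derivatives of $R$. Lemma 3 of CS asserts that their smoothness assumption implies Assumption S, and their proofs rely on this. The assertion is false, as are their four regression theorems in the absence of a support condition. Section 6 gives a counterexample, and it proves Assumption S for every Gaussian prior for which those four theorems are valid.

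We also allow the truncated priors considered by CS.

**Assumption B.** $\Pi_1=\Pi_1'(\,\cdot\mid\Omega)$, where $\Pi_1'\times\nu$ satisfies Assumptions P and S, and $\Omega=\{\eta:\|\eta\|_\infty<M\}$ with $M>\|\eta_0\|_\infty$.

Small uniform balls about $\eta_0$ lie in $\Omega$. Hence $\Pi_1'(\Omega)>0$, and the truncated prior satisfies Assumption S.

**Theorem 2.** *Let the errors be normal or Laplace, and let $\eta_0$ be continuously differentiable. Let the design satisfy Assumption RD or NRD, and let the prior satisfy either Assumptions P and S or Assumption B. Then, for every $\epsilon>0$,*
$$\Pi(W_\epsilon^c\mid Z_n)\ \text{ is exponentially small a.s. }[P_0].$$
*The same holds with $U_\epsilon$ or $H_\epsilon$ in place of $W_\epsilon$.*

The statement for $W_\epsilon$ under Assumption NRD gives Theorem 2 of CS. Under Assumption RD, the statements for $U_\epsilon$ and $H_\epsilon$ give their Theorems 3 and 4, and the statement for $W_\epsilon$ gives their Theorem 5, with or without the truncation.

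## 6. Support conditions on Gaussian process priors

Smoothness alone cannot give consistency. Take $\mu=0$, $R\equiv1$ and $\eta_0(x)=x$, with uniform or equally spaced covariates. The prior is carried by the constant functions, and therefore so is the posterior. Every constant $\eta$ has $\|\eta-\eta_0\|_1\ge1/4$ and $d_Q(\eta,\eta_0)\ge1/3$. A constant also makes the response independent of a random covariate, and the true joint law is not a Hellinger limit of product laws. So all the conclusions fail, whether or not the prior is truncated.

The next result identifies the missing condition.

**Proposition 1.** *Under Assumption P, the following are equivalent.*

*(a) $\iint R(s,t)\,d\tau(s)\,d\tau(t)>0$ for every nonzero finite signed measure $\tau$ on $[0,1]$.*

*(b) Assumption S holds for every continuous $\eta_0$.*

*(c) For every continuously differentiable $\eta_0$, every random design and every $M>\|\eta_0\|_\infty$, the prior truncated at $M$ is well defined and satisfies $\Pi(W_\epsilon^c|Z_n)\to0$ a.s. for all $\epsilon>0$.*

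Statement (c) is what Theorem 5 of CS asserts. Thus, whenever the four theorems of CS are true for a Gaussian prior, (b) holds and our Theorem 2 proves all four. The equivalence of (a) and (b) is a form of the classical description of the support of a Gaussian measure; compare Ghosal and Roy (2006, Theorem 4).

### 6.1. Stationary processes

Suppose that $R(s,t)=\int e^{i\omega(s-t)}g(\omega)\,d\omega$, where $g>0$ and $\int(1+\omega^2)g(\omega)\,d\omega<\infty$. Then $R$ is twice continuously differentiable. The double integral in (a) equals $\int|\hat\tau|^2g$, which is positive because the Fourier transform $\hat\tau$ is continuous and not identically zero.

This covers the squared exponential covariance, the Cauchy covariance and the Matérn covariances of smoothness $\beta>1$. Their spectral densities are proportional to $e^{-\omega^2/4}$, $e^{-|\omega|}$ and $(\alpha^2+\omega^2)^{-\beta-1/2}$, respectively. It also covers white noise convolved with a fixed Gaussian kernel.

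### 6.2. Nonstationary processes

Multiplying one of these processes by a twice continuously differentiable function $w$ preserves (a) if $w$ has no zeros, as one sees by replacing $d\tau$ with $w\,d\tau$. If $w(t)=0$, the point mass at $t$ violates (a). For other kernels, including those with variable bandwidth, (a) has to be checked.

Nonsingularity of all finite covariance matrices is not enough. A squared exponential process minus its integral over $[0,1]$ has that property, but Lebesgue measure violates (a).

## 7. Discussion

The proof uses only two properties of $\Pi_1$: Assumption S, and an exponentially small probability that the total variation of $\eta$ exceeds $\sqrt n$. It therefore applies to any prior on $C[0,1]$ with these properties. CS ask about Gaussian processes with random hyperparameters. These are covered if the constant $K$ in (3) below and the total variation of $\mu$ are bounded over the hyperparameters, and Assumption S holds for a set of hyperparameters of positive probability.

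The blocks use the ordering of the interval, so the proof does not directly extend to several covariates. We have not attempted to recover the contraction rates obtained in the work cited in Section 1.

## APPENDIX

### A.1. Plan of the proofs

Sections A.2 and A.3 prove Theorem 1 and Lemma 1. Sections A.4–A.6 give short estimates for the denominator, the prior and the design, and Section A.7 combines them to prove Theorem 2. Section A.8 proves Proposition 1.

The concentration inequality we use is Chernoff's bound. If $T_1,T_2,\dots$ are i.i.d. with a finite moment generating function near zero, then for each $\delta>0$ there is a $c>0$ such that
$$\Pr\Big(\Big|\frac1N\sum_{i=1}^NT_i-\mathrm ET_1\Big|>\delta\Big)\le2e^{-cN}\qquad\text{for all }N. \tag{2}$$

Under Assumption P, the centered process $\xi=\eta-\mu$ satisfies
$$\mathrm E\{\xi(t)-\xi(s)\}^2=\int_s^t\!\!\int_s^t\frac{\partial^2R(u,v)}{\partial u\,\partial v}\,du\,dv\le K^2(t-s)^2 \tag{3}$$
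for some $K>0$. By Kolmogorov's continuity theorem, a process satisfying (3) has a continuous version. We take $\Pi_1$ to be its law on $C[0,1]$.

The law of the covariates cancels from the posterior. By Fubini's theorem, we may therefore condition on a random design and prove Theorem 2 for almost every realization. Apart from Lemma 4, the covariates are treated as fixed.

### A.2. Proof of Theorem 1

Let $T_n=\int\psi_n(\theta,Z_n)L_n(\theta)\,d\Pi(\theta)$. By Fubini's theorem and (C2), for some $c>0$ and all large $n$,
$$\mathrm E_{\theta_0}T_n\le\int\mathrm E_\theta\,\psi_n(\theta,Z_n)\,d\Pi(\theta)\le e^{-cn}.$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely $T_n\le e^{-cn/2}$ for all large $n$. By (C1), almost surely $D_n\ge e^{-cn/4}$ for all large $n$. The posterior integral $T_n/D_n$ is then at most $e^{-cn/4}$. $\square$

*Remark.* Theorem 1 of CS follows, although we do not need it. It concerns independent observations and sets $U_n$. Let $K_i(\theta)$ and $V_i(\theta)$ be the $P_0$-mean and variance of the log likelihood ratio of $\theta_0$ to $\theta$ for the $i$th observation.

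Their first hypothesis gives, for each $\gamma>0$, a set of positive prior probability on which $\sup_iK_i\le\gamma$ and $\sum_iV_i/i^2<\infty$. By Kolmogorov's strong law and Fubini's theorem, almost surely $e^{2\gamma n}L_n(\theta)\to\infty$ for $\Pi$-almost every $\theta$ in that set. Fatou's lemma gives (C1).

Their second hypothesis gives tests $\Phi_n$ with $\sum_n\mathrm E_{\theta_0}\Phi_n<\infty$, and sets $\Theta_n$ such that $\Pi(\Theta_n^c)$ and $\sup_{\theta\in\Theta_n\setminus U_n}\mathrm E_\theta(1-\Phi_n)$ are exponentially small. So (C2) holds for $\psi_n=(1-\Phi_n)1\{\theta\notin U_n\}$. Since $\Phi_n\to0$ almost surely, we get their conclusion that $\Pi(U_n^c|Z_n)\to0$ almost surely.

### A.3. Proof of Lemma 1

Markov's inequality gives $d_Q(\eta,\eta_0)\le\|\eta-\eta_0\|_1^{1/2}$.

For the Hellinger distance, put $\phi_s(y)=\phi(y/s)/s$. If $s\le t$, then $\phi_t\ge(s/t)\phi_s$, so
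$$\int|\phi_s-\phi_t|=2\int(\phi_s-\phi_t)_+\le2(1-s/t).$$
Shifting $\phi_s$ by $a$ changes it in $L^1$ by at most $|a|\int|\phi_s'|=2\phi(0)|a|/s\le|a|/s$. Since $(\sqrt f-\sqrt g)^2\le|f-g|$, these bounds give
$$d_H(f_\theta,f_{\theta_0})\le2|\sigma/\sigma_0-1|+\|\eta-\eta_0\|_1/\sigma_0.\qquad\square$$

### A.4. Bounding the denominator

**Lemma 2.** *Under the assumptions of Theorem 2, condition (C1) holds.*

*Proof.* With $|z|_n=(n^{-1}\sum_i|z_i|^p)^{1/p}$, we have
$$\frac1n\log L_n(\theta)=\log\frac{\sigma_0}{\sigma}+\frac{|e(\theta_0)|_n^p-|e(\theta)|_n^p}{p}.$$
By (2) and the Borel–Cantelli lemma, $|e(\theta_0)|_n\to1$ almost surely.

For $0<\gamma<1$, the set where $\|\eta-\eta_0\|_\infty<\gamma\sigma_0$ and $|\sigma/\sigma_0-1|<\gamma$ has positive prior probability. On this set, (1) gives $|e(\theta)|_n\le(|e(\theta_0)|_n+\gamma)/(1-\gamma)$. Integrating $L_n$ over the set, we obtain
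$$\liminf_n\frac1n\log D_n\ge-\log(1+\gamma)+\frac1p\Big\{1-\Big(\frac{1+\gamma}{1-\gamma}\Big)^p\Big\}.$$
Let $\gamma\downarrow0$. $\square$

### A.5. The variation of the sample paths

Let $V(h)\in[0,\infty]$ be the total variation of $h\in C[0,1]$. It is the increasing limit of the sums of absolute increments over dyadic partitions. In particular, it is measurable.

**Lemma 3.** *Under Assumption P or B, $\Pi_1(V(\eta)>\sqrt n)$ is exponentially small.*

*Proof.* Truncation multiplies probabilities by at most $1/\Pi_1'(\Omega)$, so it suffices to consider Assumption P. The $l$th dyadic sum for $\xi=\eta-\mu$ is the average of $|\zeta_1|,\dots,|\zeta_{2^l}|$, where
$$\zeta_j=2^l\{\xi(j2^{-l})-\xi((j-1)2^{-l})\}.$$
By (3), each $\zeta_j$ is centered normal with variance at most $K^2$. Hence $\mathrm Ee^{t|\zeta_j|}\le2e^{K^2t^2/2}$ for $t>0$. Jensen's inequality gives the same bound for the average, and monotone convergence gives it for $V(\xi)$.

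For large $n$ we have $V(\mu)\le\sqrt n/2$. Markov's inequality with $t=\sqrt n/(2K^2)$ then yields
$$\Pi_1(V(\eta)>\sqrt n)\le\Pr(V(\xi)>\sqrt n/2)\le2e^{-n/(8K^2)}.\qquad\square$$

### A.6. Construction of blocks

Let $q(u)=\inf\{x\in[0,1]:Q[0,x]\ge u\}$ be the quantile function of $Q$. It is nondecreasing and carries the uniform law to $Q$. We may write $x_i=q(u_i)$, where $u_i=x_i$ under Assumption NRD and the $u_i$ are i.i.d. uniform, independent of the errors, under Assumption RD. Put
$$m=\lceil n^{2/3}\rceil,\qquad J_j=\Big(\frac{j-1}m,\frac jm\Big),\quad j=1,\dots,m.$$

**Lemma 4.** *There is a constant $\kappa>0$ such that, for all large $n$, every $J_j$ contains $u_i$ for at least $\kappa n/m$ indices $i\le n$. Under Assumption RD this holds almost surely.*

*Proof.* Let $n_j$ be the number of such indices. Under Assumption NRD, the design points cut $J_j$ into at most $n_j+1$ pieces, each of length at most $1/(K_1n)$. So $n_j\ge K_1n/m-1$, and we can take $\kappa=K_1/2$.

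Under Assumption RD, $n_j$ is binomial with parameters $n$ and $1/m$. Therefore
$$\Pr\Big(n_j<\frac n{2m}\Big)\le e^{n/(2m)}\,\mathrm Ee^{-n_j}\le\exp\Big\{\frac nm\Big(\frac1e-\frac12\Big)\Big\}\le e^{-n/(8m)}.$$
Since $\sum_nme^{-n/(8m)}<\infty$, the Borel–Cantelli lemma allows $\kappa=1/2$. $\square$

From now on $n$ is large enough for this conclusion to hold. For each $j$, let the block $I_j$ consist of the first $k=\lceil\kappa n/m\rceil$ indices with $u_i\in J_j$. The blocks are disjoint and contain $mk\ge\kappa n$ indices in all. Define two seminorms on $\mathbb R^n$ by
$$A(z)=\frac1{mk}\sum_{j=1}^m\Big|\sum_{i\in I_j}z_i\Big|,\qquad B(z)=\frac1{mk}\sum_{j=1}^m\sum_{i\in I_j}|z_i|.$$
We apply them to a function $h$ through the vector $(h(x_1),\dots,h(x_n))$.

**Lemma 5.** *For every $h\in C[0,1]$,*
$$\max\{\|h\|_1,\,B(h)\}\le A(h)+V(h)/m.$$

*Proof.* Let $\omega_j=\sup_{u,v\in J_j}|h(q(u))-h(q(v))|$. Since $q$ is nondecreasing, $\sum_j\omega_j\le V(h)$. For $u\in J_j$,
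$$|h(q(u))|\le\Big|\frac1k\sum_{i\in I_j}h(x_i)\Big|+\omega_j.$$
Integrate this inequality over $u\in(0,1)$ to bound $\|h\|_1$. Average it over the $mk$ selected points $u_i$ to bound $B(h)$. In both cases each $J_j$ receives weight $1/m$. $\square$

### A.7. Proof of Theorem 2

Choose $0<\delta\le1/8$ such that $8\sigma_0\delta<\epsilon$ and $16\delta<\epsilon$. Define the random set
$$G_n=\big\{\theta:\ A(e(\theta))\le\delta,\ \ |B(e(\theta))-b|\le\delta,\ \ V(\eta)\le\sqrt n\big\}.$$

*Step 1: $G_n$ contains $\theta_0$ and almost all of the posterior mass.* Suppose that the data are generated by $\theta$. Then $B(e(\theta))$ is a mean of $mk$ independent copies of $|\varepsilon_1|$. Also,
$$A(e(\theta))=\max_{s\in\{-1,1\}^m}\frac1{mk}\sum_{j=1}^m\sum_{i\in I_j}s_je_i(\theta).$$
By symmetry, each of these $2^m$ expressions is a mean of $mk$ independent copies of $\varepsilon_1$. So (2) gives a $c>0$, not depending on $\theta$ or $n$, such that
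$$P_\theta(\theta\notin G_n)\le2(2^m+1)e^{-c\kappa n}+1\{V(\eta)>\sqrt n\}. \tag{4}$$
The first term is exponentially small because $m=o(n)$.

We use (4) twice. At $\theta=\theta_0$ the indicator vanishes for large $n$. By the Borel–Cantelli lemma, almost surely $\theta_0\in G_n$ for all large $n$.

Next, integrate (4) against $\Pi$. By Lemma 3, condition (C2) holds for $\psi_n=1\{\theta\notin G_n\}$. Lemma 2 and Theorem 1 show that $\Pi(G_n^c|Z_n)$ is exponentially small almost surely.

*Step 2: for large $n$, if $\theta_0\in G_n$, then $G_n\subset W_\epsilon$.* Let $\theta,\theta_0\in G_n$ and put $h=\eta-\eta_0$. By (1), $A(h)\le(\sigma+\sigma_0)\delta$. Also $V(h)/m\le2n^{-1/6}$, which is at most $\sigma_0\delta$ for large $n$. Lemma 5 gives
$$\max\{\|h\|_1,\,B(h)\}\le2(\sigma+\sigma_0)\delta. \tag{5}$$
By (1) again, $|\sigma B(e(\theta))-\sigma_0B(e(\theta_0))|\le B(h)$. Both $B(e(\theta))$ and $B(e(\theta_0))$ are within $\delta$ of $b$, so
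$$b\,|\sigma-\sigma_0|\le B(h)+(\sigma+\sigma_0)\delta\le3(\sigma+\sigma_0)\delta. \tag{6}$$
Since $b>3/4$ and $\delta\le1/8$, this gives $|\sigma-\sigma_0|\le(\sigma+\sigma_0)/2$, and hence $\sigma\le3\sigma_0$. Substituting in (5) and (6),
$$\|\eta-\eta_0\|_1\le8\sigma_0\delta<\epsilon,\qquad|\sigma/\sigma_0-1|\le16\delta<\epsilon.$$
Thus $\theta\in W_\epsilon$.

By the two steps, almost surely $\Pi(W_\epsilon^c|Z_n)\le\Pi(G_n^c|Z_n)$ for all large $n$, and the right side is exponentially small. Lemma 1 gives the statements for $U_\epsilon$ and $H_\epsilon$. $\square$

### A.8. Proof of Proposition 1

Let $\xi=\eta-\mu$. By Fubini's theorem, the double integral in (a) equals $\mathrm E(\int\xi\,d\tau)^2$.

*(a) implies (b).* Let $F$ be the support of the law of $\xi$ in $C[0,1]$. It is closed, and it has probability one because the space is separable. If $\xi'$ is an independent copy of $\xi$, then $\xi\cos t+\xi'\sin t$ has the same law as $\xi$. Hence $f\cos t+g\sin t\in F$ for all $f,g\in F$ and all $t$.

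Taking $g=f$ shows that $af\in F$ for $|a|\le\sqrt2$, and iteration extends this to all real $a$. Taking $t=\pi/4$ then shows that $F$ is closed under addition. So $F$ is a closed linear subspace. If it were proper, the Hahn–Banach and Riesz theorems would give a nonzero $\tau$ with $\int\xi\,d\tau=0$ almost surely, contrary to (a). Thus $F=C[0,1]$, which gives (b).

*(b) implies (c).* This is Theorem 2 under Assumption B.

*(c) implies (a).* Suppose that the double integral vanishes for a nonzero $\tau$, scaled so that $Q=|\tau|$ is a probability measure. Then $\int\eta\,d\tau=\int\mu\,d\tau$ almost surely under the prior. Polynomials are dense in $C[0,1]$, so some polynomial has a nonzero integral against $\tau$. A suitable multiple $\eta_0$ of it satisfies $\int(\eta_0-\mu)\,d\tau=1$. For this $\eta_0$ and this $Q$,
$$\|\eta-\eta_0\|_1\ge\Big|\int(\eta-\eta_0)\,d\tau\Big|=1$$
almost surely under the prior and under each well-defined truncation of it. So $W_1$ has posterior probability zero for every $n$, and (c) fails. $\square$

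## REFERENCES

Chatterjee, D. and Bhattacharya, S. (2018). Posterior convergence of Gaussian and general stochastic process regression under possible misspecifications. arXiv:1810.10495.

Choi, T. and Ramamoorthi, R. V. (2008). Remarks on consistency of posterior distributions. *IMS Collections* **3** 170–186.

Choi, T. and Schervish, M. J. (2004). Posterior consistency in nonparametric regression problems under Gaussian process priors. Technical Report 809, Department of Statistics, Carnegie Mellon University.

Choi, T. and Schervish, M. J. (2007). On posterior consistency in nonparametric regression problems. *J. Multivariate Anal.* **98** 1969–1987.

Davies, P. L., Kovac, A. and Meise, M. (2009). Nonparametric regression, confidence regions and regularization. *Ann. Statist.* **37** 2597–2625.

Ghosal, S. and Roy, A. (2006). Posterior consistency of Gaussian process prior for nonparametric binary regression. *Ann. Statist.* **34** 2413–2429.

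Giné, E. and Nickl, R. (2011). Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. *Ann. Statist.* **39** 2883–2911.

Kleijn, B. J. K. (2017). On the frequentist validity of Bayesian limits. arXiv:1611.08444.

Pati, D., Bhattacharya, A. and Cheng, G. (2015). Optimal Bayesian estimation in random covariate design with a rescaled Gaussian process prior. *J. Mach. Learn. Res.* **16** 2837–2851.

Rosa, P. (2025). $L^2$-posterior contraction rates for Gaussian process and random series priors in Bayesian nonparametric regression models. arXiv:2512.20503.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.

Tukey, J. W. (1961). Curves as parameters, and touch estimation. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1** 681–694.

van der Vaart, A. W. and van Zanten, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.* **36** 1435–1463.

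van der Vaart, A. W. and van Zanten, J. H. (2011). Information rates of nonparametric Gaussian process methods. *J. Mach. Learn. Res.* **12** 2095–2119.
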